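# The Worst Case Gap of the Mixed Integer Approximation to Network Revenue Management with Customer Choice Behavior

Claude

*Autonomous unpublished manuscript*

## Abstract

Kunnumkal and Topaloglu approximate the network revenue management problem with customer choice behavior by a mixed integer program that fixes one offer set for each time period and accepts a part of the resulting expected demand. In this paper, we determine how far the value of this program can fall below the optimal total expected revenue. If each itinerary uses at most $L$ flight legs, then the worst case ratio grows as $\Theta(\ln L/\ln\ln L)$ for substitutable choice models, as $\Theta(\ln\ln L)$ for random utility models and as $\Theta(\ln\ln L/\ln\ln\ln L)$ for the multinomial logit model with disjoint consideration sets. The last two rates cannot be obtained by comparing the program with the choice based linear program or by sampling the demand, as each of these steps can lose a factor of order $\ln L/\ln\ln L$ with a single logit segment. For the logit model with disjoint consideration sets, we also give an additive bound that does not depend on the network, the capacities or the length of the horizon.

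*Keywords.* network revenue management, customer choice behavior, mixed integer programming, random utility, worst case analysis.

&nbsp;

Deterministic approximations are the usual way to estimate the revenue that an airline network can earn. When customers choose among the offered itineraries, the standard approximation is the choice based linear program of Gallego et al. (2004) and Liu and van Ryzin (2008). This program may split a time period among many offer sets, and its value is an upper bound on the optimal total expected revenue.

Kunnumkal and Topaloglu (2011) introduce a different approximation. Their mixed integer program commits to one offer set at each time period, but it may turn away any part of the expected demand. They then replace the expected demand with samples, in the manner of Talluri and van Ryzin (1999), to obtain a randomized linear program. They prove that the mixed integer program is asymptotically exact under substitutable choice when the capacities and the horizon of a fixed network grow together. They also remark that its value can be smaller than the optimal total expected revenue.

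In this paper, we ask how much smaller it can be. No constant factor suffices, and the answer depends on the choice model. Let $L$ be the largest number of legs in an itinerary. Under substitutability alone, the worst case ratio is of order $\ln L/\ln\ln L$, which is what randomized rounding of the linear program gives. If the customers maximize random utilities, then the worst case ratio is only of order $\ln\ln L$. Thus, substitutability and random utility maximization, which can be used interchangeably in many results on capacity control, are almost exponentially apart here.

The doubly logarithmic bound cannot come from rounding the linear program, because the gap between the two programs remains of order $\ln L/\ln\ln L$ under the logit model. Instead, we assemble new offer sets from the itineraries that the optimal policy sells on several sample paths. Itineraries with demand below $1/\ln L$ can be offered independently of each other. The remaining ones fall into about $\ln\ln L$ scales of demand, and each scale gets its own collection of sample paths. The main difficulty is that cheap itineraries from one path may divert customers from expensive itineraries on another. We control this diversion through a fixed point argument and by conditioning the paths on partial information about the fares that they collect.

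Our work is related to three lines of research. First, W. Ma et al. (2021) and Fadin and Topaloglu (2026) give constant factor guarantees for policies that follow a fixed sequence of offer sets when each product uses one resource. The expected sales of such a policy are feasible to the mixed integer program, so these papers cover $L=1$, and the factor $e/(e-1)$ of the former is better than ours in that case. Second, on networks, Y. Ma et al. (2020) give a policy that earns a $1/(1+L)$ fraction of the optimal revenue, and Kunnumkal and Talluri (2016) bound the gaps among several upper bounds. Third, Gupta et al. (2017) compare adaptive and nonadaptive strategies in stochastic probing. We borrow two ideas from them, which are to sample a path of the optimal policy and to build hard instances on a tree that only an adaptive policy can descend; see also Rubinstein and Singla (2026). In that literature, a nonadaptive strategy is evaluated on realized outcomes, as in the randomized linear program. The doubly logarithmic rates arise from evaluating it on expected outcomes. We are not aware of earlier work on the growth with $L$ of the gap of the mixed integer program.

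Our contributions are as follows. 1) We find the worst case ratio between the optimal total expected revenue and the value of the mixed integer program, up to constant factors, for three classes of choice models. 2) We show that the analogous ratio for the randomized linear program, with the best sequence of offer sets, is of order $\ln L/\ln\ln L$ in all three classes. 3) For the logit model with disjoint consideration sets, we bound the additive gap by the largest fare times a logarithmic function of the preference weights. All of these results concern objective values, rather than the performance of bid price policies. The constants in the doubly logarithmic bounds are large, so for small $L$, Propositions 1 and 4 are the more useful results.

Section 1 defines the problem and its approximations. Sections 2, 3 and 4 give upper bounds for arbitrary choice models, random utility models and the logit model. Section 5 constructs networks that attain the rates.

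## 1 PROBLEM FORMULATION

There are finite sets of flight legs $\mathcal L$, itineraries $\mathcal J$ and time periods $\mathcal T=\{1,\dots,\tau\}$. Leg $i$ has a positive integer capacity $c_i$. Itinerary $j$ has fare $r_j\ge0$ and consumes an integer number $a_{ij}\in[0,c_i]$ of units on leg $i$. Each itinerary uses at most $L$ legs. If we offer the set $S$ at a time period, then itinerary $j$ is sold with probability $P_j(S)$, which is zero for $j\notin S$. With the remaining probability, nothing is sold. Choices at different time periods are independent. A policy may offer only the itineraries for which enough capacity remains, and $V$ denotes the total expected revenue of an optimal policy.

We write $P(S)$ for the vector of choice probabilities and $e_j$ for the unit vector of itinerary $j$. The symbol $\phi$ stands for no sale, with $e_\phi=0$ and $r_\phi=0$. Define

$$\mathcal Y=\Big\{y\ge0:\sum_{j\in\mathcal J}a_{ij}y_j\le c_i\ \ \forall i\in\mathcal L\Big\},\qquad F(d)=\max\{r\cdot y: y\in\mathcal Y,\ y\le d\},$$

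so that $F(d)$ is the largest revenue obtainable from the demand vector $d$. We call a sequence $(S_1,\dots,S_\tau)$ of offer sets a *schedule*. The value of the mixed integer program is

$$Z_{MIP}=\max_{S_1,\dots,S_\tau}F\Big(\sum_{t\in\mathcal T}P(S_t)\Big).$$

For the randomized linear program, let $D_t(S)$ equal $e_j$ with probability $P_j(S)$ and zero with the remaining probability, independently over $t$, and set

$$Z_{RLP}=\max_{S_1,\dots,S_\tau}\mathbb E\Big\{F\Big(\sum_{t\in\mathcal T}D_t(S_t)\Big)\Big\}.$$

Kunnumkal and Topaloglu (2011) use a schedule that attains $Z_{MIP}$, which gives a value of at most $Z_{RLP}$. Lastly, $Z_{LP}$ is the maximum of $r\cdot x$ over the vectors $x=\sum_t\sum_Sh_t(S)P(S)$ that lie in $\mathcal Y$, where each $h_t$ is a probability distribution over offer sets. We have $Z_{RLP}\le Z_{MIP}$ because $F$ is concave, and $V\le Z_{LP}$ by Liu and van Ryzin (2008).

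We consider three classes of choice models, each containing the next.

*Substitutable models.* We have $P_j(S\setminus\{k\})\ge P_j(S)$ for all $S$ and $k\ne j$. This is Assumption 1 in Kunnumkal and Topaloglu (2011).

*Random utility models.* A customer has an ordered, possibly empty, list $\sigma$ of distinct itineraries with probability $\pi(\sigma)$. The customer buys the first offered itinerary on the list, if there is one.

*The logit model.* The itineraries are partitioned into consideration sets $\mathcal J_l$, one for each customer segment. Segment $l$ has arrival probability $\lambda_l>0$, where $\sum_l\lambda_l\le1$. For $j\in S\cap\mathcal J_l$, we have $P_j(S)=\lambda_lv_j/(v_l^0+\sum_{k\in S\cap\mathcal J_l}v_k)$, where all weights are positive. To generate the list of a customer in segment $l$, we run independent exponential clocks with rates $v_l^0$ and $\{v_j:j\in\mathcal J_l\}$, and record the itineraries in the order in which their clocks ring, until the clock with rate $v_l^0$ rings.

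## 2 ARBITRARY CHOICE MODELS

We begin with a form of the randomized rounding argument of Raghavan and Thompson (1987).

**Lemma 1** *Let $\epsilon\in(0,1]$, $\theta>0$ and $\kappa=1+(\epsilon\ln L+e^\theta-1)/\theta$. Let $Y=\sum_n\xi^n$ be a finite sum of independent nonnegative random vectors with $\sum_j\xi_j^n\le\epsilon$, $\mathbb E Y\in\mathcal Y$ and $r\cdot\mathbb EY>0$. For any random vector $W$ with $0\le W\le Y$, we have*

$$\mathbb E F(W)\ge\frac{(r\cdot\mathbb EW)^2}{\kappa\; r\cdot\mathbb EY}.$$

**Proof:** The load $X_i=\sum_ja_{ij}Y_j/c_i$ is a sum of independent terms in $[0,\epsilon]$ and has mean at most one. Since $e^{\theta z}\le1+(e^\theta-1)z$ on $[0,1]$, we have $\mathbb E\exp(\theta X_i/\epsilon)\le\exp((e^\theta-1)/\epsilon)$. Let $M_j$ be the largest load among the legs of itinerary $j$, or zero if there are none. Jensen's inequality gives $\exp(\theta\,\mathbb EM_j/\epsilon)\le L\exp((e^\theta-1)/\epsilon)$, so that $\mathbb EM_j\le\kappa-1$.

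Let $\Lambda_j=\max\{1,M_j\}$, and let $M_j^{-n}\le M_j$ be the largest load computed without $\xi^n$. Then $\Lambda_j\le1+M_j^{-n}$, and the right side is independent of $\xi^n$. Therefore,

$$\mathbb E\{Y_j\Lambda_j\}=\sum_n\mathbb E\{\xi_j^n\Lambda_j\}\le\kappa\,\mathbb EY_j.$$

The vector with components $W_j/\Lambda_j$ is at most $W$. It lies in $\mathcal Y$ because $\Lambda_j\ge\max\{1,X_i\}$ whenever $a_{ij}>0$. By the Cauchy-Schwarz inequality,

$$(r\cdot\mathbb EW)^2\le\mathbb E\Big\{\sum_j\frac{r_jW_j}{\Lambda_j}\Big\}\,\mathbb E\Big\{\sum_jr_jW_j\Lambda_j\Big\}\le\mathbb EF(W)\;\kappa\;r\cdot\mathbb EY.\qquad\square$$

**Proposition 1** *For any choice model, we have $V\le Z_{LP}\le\kappa_LZ_{RLP}\le\kappa_LZ_{MIP}$, where $\kappa_L=1+\inf_{\theta>0}(\ln L+e^\theta-1)/\theta$.*

**Proof:** We may assume that $Z_{LP}>0$. Draw the sets $S_t$ independently from the distributions $h_t$ that attain $Z_{LP}$. Lemma 1 with $\xi^t=D_t(S_t)$, $W=Y$ and $\epsilon=1$ gives $\mathbb EF(Y)\ge Z_{LP}/\kappa_L$. Conditional on any schedule, the expectation of $F(Y)$ is at most $Z_{RLP}$. $\square$

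We have $\kappa_1=2$ and $\kappa_2<3.4$, and taking $\theta=\ln\ln L$ gives $\kappa_L=O(\ln L/\ln\ln L)$. Since $L$ is only an upper bound on the number of legs in an itinerary, we assume from now on that $L\ge3$. If $\epsilon\le1/\ln L$, then taking $\theta=1$ shows that Lemma 1 holds with $\kappa=4$.

## 3 RANDOM UTILITY MODELS

In this section, we prove that $V=O(\ln\ln L)\,Z_{MIP}$ for every random utility model. We first find frequencies with which to offer the individual itineraries. We then turn these frequencies into a schedule, and finally deal with the differences among the fares.

For a vector of frequencies $q\in[0,1]^{\mathcal J}$, define

$$w_j(\sigma,q)=\mathbf 1(j\in\sigma)\Big[1-\sum_{k\text{ before }j\text{ in }\sigma}q_k\Big]^+,\qquad p_j(q)=\sum_\sigma\pi(\sigma)\,w_j(\sigma,q).$$

We view $p_j(q)$ as the demand that itinerary $j$ retains when its competitors are offered with frequencies $q$. It is continuous and nonincreasing in $q$, and $p_j(q)\le P_j(\{j\})$. The next lemma finds frequencies that meet a sales target, except to the extent that the target relies on a small set of crowded lists. The fixed point is in the spirit of the stable schedule matchings of Alkan and Gale (2003).

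**Lemma 2** *For any vector $x\ge0$, there exist $q\in[0,1]^{\mathcal J}$ and a set $\mathcal C$ of lists such that $\pi(\mathcal C)\le\frac83\sum_jx_j$ and*

$$\min\Big\{x_j,\ \tfrac12\,\pi\{\sigma\notin\mathcal C:j\in\sigma\}\Big\}\le q_j\,p_j(q)\le x_j\qquad\text{for all }j\in\mathcal J.$$

**Proof:** Consider the continuous map on $[0,1]^{\mathcal J}$ whose $j$th component is $x_j/\max\{x_j,p_j(q)\}$ if $x_j>0$ and zero otherwise. By Brouwer's theorem, it has a fixed point $q$, which satisfies $q_jp_j(q)=\min\{x_j,p_j(q)\}$. Let $\mathcal C=\{\sigma:\sum_{k\in\sigma}q_k>1/2\}$. If $j\in\sigma\notin\mathcal C$, then $w_j(\sigma,q)\ge1/2$, which gives the displayed inequalities.

If $\sigma\in\mathcal C$, then $\sum_jq_jw_j(\sigma,q)$ is a left Riemann sum of the nonincreasing function $[1-u]^+$ over an interval containing $[0,1/2]$, so it is at least $3/8$. Thus, $\frac38\pi(\mathcal C)\le\sum_jq_jp_j(q)\le\sum_jx_j$. $\square$

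A *sales path* is a random sequence $(J_1,\dots,J_\tau)$ with values in $\mathcal J\cup\{\phi\}$ such that $\sum_te_{J_t}\in\mathcal Y$ with probability one. Its *marginals* are $x_{jt}=\mathbb P\{J_t=j\}$, and they satisfy $\sum_tx_t\in\mathcal Y$. The sales of a policy form a sales path, and they still do so after conditioning on any event.

**Lemma 3** *Let $x$ be the marginals of a sales path, let $G,K_1,\dots,K_G$ be positive integers and let $0<\epsilon\le1/\ln L$. Suppose that $q_t\in[0,1]^{\mathcal J}$ and $b_{jt}\ge0$ satisfy*

$$b_{jt}\le p_j(q_t),\qquad q_{jt}b_{jt}\le x_{jt}/G\qquad\text{for all }j\in\mathcal J,\ t\in\mathcal T,$$

*and that each $b_{jt}$ is either at most $\epsilon$ or equal to $1/(GK_s)$ for some $s$. Then $\sum_{t,j}r_jq_{jt}b_{jt}\le40\,Z_{MIP}$.*

**Proof:** We ignore the pairs $(j,t)$ with $q_{jt}b_{jt}=0$. Given a schedule $(R_1,\dots,R_\tau)$, define

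$$d_{jt}=\frac{b_{jt}}{p_j(q_t)}\sum_\sigma\pi(\sigma)\,w_j(\sigma,q_t)\,\mathbf 1(\sigma\text{ buys }j\text{ from }R_t).$$

We have $d_{jt}\le P_j(R_t)$ and $d_{jt}\le b_{jt}\mathbf 1(j\in R_t)$. In particular, $W=\sum_td_t$ satisfies $F(W)\le Z_{MIP}$. Let $A_1$ be the contribution to $\sum r_jq_{jt}b_{jt}$ of the pairs with $b_{jt}\le\epsilon$, and let $A_2$ be the contribution of the other pairs. We use a separate random schedule for each group.

For each pair in the first group, put $j$ in $R_t$ independently with probability $q_{jt}/2$. If $w_j(\sigma,q_t)>0$, then the frequencies of the itineraries before $j$ in $\sigma$ add up to less than one, so none of them is offered with probability at least $1/2$. Hence, $\mathbb Ed_{jt}\ge q_{jt}b_{jt}/4$. If $A_1>0$, then Lemma 1 with $\xi^{jt}=b_{jt}\mathbf 1(j\in R_t)e_j$ gives

$$Z_{MIP}\ge\frac{(A_1/4)^2}{4\,(A_1/2)}=\frac{A_1}{32}.$$

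Give each pair in the second group one label $s$ such that $b_{jt}=1/(GK_s)$, and note that $q_{jt}\le K_sx_{jt}$. For each $s$, draw $K_s$ copies of the sales path and label them $s$, with all copies independent. Whenever a copy sells $j$ at time period $t$ and has the same label as $(j,t)$, it nominates $j$ with probability $q_{jt}/(2K_sx_{jt})$, using an independent coin. Let $R_t$ be the set of itineraries nominated at time period $t$.

Each of the $K_s$ copies nominates $j$ with overall probability $q_{jt}/(2K_s)$, so

$$\mathbb P\{j\in R_t\}\ge1-e^{-q_{jt}/2}\ge\tfrac38\,q_{jt}.$$

Two different itineraries in $R_t$ must be nominated by different copies. A union bound over pairs of copies gives $\mathbb P\{j,k\in R_t\}\le q_{jt}q_{kt}/4$ for $k\neq j$. Therefore, a list with $w_j(\sigma,q_t)>0$ buys $j$ with probability at least $(\frac38-\frac14)q_{jt}$, and $\mathbb Ed_{jt}\ge q_{jt}b_{jt}/8$. Furthermore, $d_{jt}\le b_{jt}\mathbf 1(j\in R_t)$ implies that

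$$W\le\frac1G\sum_{s=1}^G\frac1{K_s}\sum_{\text{copies }J\text{ with label }s}\ \sum_{t\in\mathcal T}e_{J_t}.$$

The right side is a convex combination of points in $\mathcal Y$. Thus, $F(W)=r\cdot W$, and taking expectations gives $Z_{MIP}\ge A_2/8$. Adding the bounds on $A_1$ and $A_2$ completes the proof. $\square$

In the remainder of this section, we fix $G=\max\{2,\lceil\log_2\ln L\rceil\}$ and $\epsilon=2^{-G}$.

**Lemma 4** *If $x$ gives the marginals of a sales path and $q_t\in[0,1]^{\mathcal J}$ satisfies $q_{jt}p_j(q_t)\le x_{jt}/G$ for all $j$ and $t$, then $\sum_{t,j}r_jq_{jt}p_j(q_t)\le81\,Z_{MIP}$.*

**Proof:** Call $(j,t)$ large if $p_j(q_t)>1/G$. Draw one sales path. At time period $t$, offer $\{J_t\}$ and accept $1/G$ units of demand if $(J_t,t)$ is large, and offer nothing otherwise. This solution is feasible because $P_j(\{j\})\ge p_j(q_t)$. Its expected revenue is the sum of $r_jx_{jt}/G$ over the large pairs, so these pairs contribute at most $Z_{MIP}$.

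Set $b_{jt}=0$ for the large pairs and $b_{jt}=p_j(q_t)$ when $p_j(q_t)\le\epsilon$. For each other pair, choose $s\in\{1,\dots,G\}$ so that $b_{jt}=2^{-s}/G$ lies between $p_j(q_t)/2$ and $p_j(q_t)$. By Lemma 3 with $K_s=2^s$, the pairs that are not large contribute at most $80\,Z_{MIP}$. $\square$

Lemma 2 bounds the probability of the crowded lists, but these lists may belong to the customers who pay the highest fares. The proof of the next proposition addresses this issue.

**Proposition 2** *For any random utility model, we have $V\le2270\,\max\{2,\lceil\log_2\ln L\rceil\}\,Z_{MIP}$.*

**Proof:** Let $S_t$, $\sigma_t$ and $J_t$ be the offer set, the customer's list and the sale at time period $t$ under an optimal policy, and let $x$ be the marginals of $J$. Let $Q(S,\cdot)$ be a nonincreasing step function on $(0,1]$ whose value at a uniform point is distributed as the revenue from offering $S$ once. Using fresh randomness, draw $U_t$ uniformly from the interval on which $Q(S_t,\cdot)$ equals $r_{J_t}$. Conditional on everything before time period $t$, the list $\sigma_t$ has distribution $\pi$ and $U_t$ is uniform on $(0,1]$. Letting $\bar Q(u)=\sum_t\mathbb EQ(S_t,u)$, we have $V=\int_0^1\bar Q(u)\,du$. We split this integral at $\epsilon$ and $1/G$.

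*The range $(0,\epsilon]$.* Draw the offer sets independently over time, each with the distribution of $S_t$. If $S$ is drawn at time period $t$, then let $\xi_j^t=\mathbb P\{J_t=j,\,U_t\le\epsilon\mid S_t=S\}$. We have $\xi^t\le P(S)$, $\sum_j\xi^t_j\le\epsilon$ and $\mathbb E\xi^t\le x_t$. Lemma 1 with $W=Y$ gives

$$\int_0^\epsilon\bar Q(u)\,du=r\cdot\mathbb EY\le4\,Z_{MIP}.\tag{1}$$

*The range $(1/G,1]$.* Apply Lemma 2 to $x_t/(4G)$ to obtain $q_t$ and $\mathcal C_t$. Then $\pi(\mathcal C_t)\le1/G$ and

$$\frac1{4G}\,\mathbb P\{J_t=j,\,\sigma_t\notin\mathcal C_t\}\le q_{jt}p_j(q_t)\le\frac{x_{jt}}{4G}.$$

Conditional on $S_t$, the event $\sigma_t\in\mathcal C_t$ has probability at most $1/G$, so it carries an expected revenue of at most $\int_0^{1/G}Q(S_t,u)\,du$. Multiplying by $r_j$, adding over $j$ and $t$ and using Lemma 4, we get

$$\int_{1/G}^1\bar Q(u)\,du\le324\,G\,Z_{MIP}.\tag{2}$$

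*The range $(\epsilon,1/G]$.* Let $\alpha_m=2^{-m}/G$ and $I_m=(\alpha_m,2\alpha_m]$ for $m=1,\dots,G$. Treating these intervals one at a time would lose a second factor of $G$. To avoid this loss, we pick one interval at each time period and condition the sales path so that this interval becomes $G$ times more likely.

Partition $(0,1]$ into sets $E_1,\dots,E_G$, each of measure $1/G$, with $I_m\subset E_m$. Let $\Gamma_t$ be the index of the set that contains $U_t$. The indices are independent and uniform, and those after time period $t$ are independent of everything up to time period $t$.

Fix $\gamma\in\{1,\dots,G\}^\tau$. Let $x^\gamma$ be the marginals of the sales path conditional on $\Gamma=\gamma$. Let $\mathbb P_t^\gamma$ and $\mathbb E_t^\gamma$ denote conditioning on $\Gamma_s=\gamma_s$ for all $s<t$. Then

$$x_{jt}^\gamma=G\,\mathbb P_t^\gamma\{J_t=j,\,U_t\in E_{\gamma_t}\}\ge G\,\mathbb P_t^\gamma\{J_t=j,\,U_t\in I_{\gamma_t}\}.$$

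Apply Lemma 2 to the vector with components $\frac14\mathbb P_t^\gamma\{J_t=j,\,U_t\in I_{\gamma_t}\}$, which add up to at most $\alpha_{\gamma_t}/4$. We obtain $q_t$ and $\mathcal C_t$ with $\pi(\mathcal C_t)\le2\alpha_{\gamma_t}/3$ and

$$\tfrac14\,\mathbb P_t^\gamma\{J_t=j,\,U_t\in I_{\gamma_t},\,\sigma_t\notin\mathcal C_t\}\le q_{jt}p_j(q_t)\le x^\gamma_{jt}/G.$$

Conditional on everything before time period $t$, the event $\{U_t\in I_{\gamma_t},\,\sigma_t\notin\mathcal C_t\}$ has probability at least $\alpha_{\gamma_t}/3$. On this event, $r_{J_t}\ge Q(S_t,2\alpha_{\gamma_t})$. Thus, Lemma 4 applied to the conditional sales path gives

$$81\,Z_{MIP}\ge\sum_{t\in\mathcal T}\frac{\alpha_{\gamma_t}}{12}\,\mathbb E_t^\gamma Q(S_t,2\alpha_{\gamma_t}).$$

We average over $\gamma$ and use the fact that $\bar Q$ is nonincreasing to get

$$81\,Z_{MIP}\ge\frac1{12G}\sum_{m=1}^G\alpha_m\bar Q(2\alpha_m)\ge\frac1{24G}\sum_{m=1}^G\int_{2\alpha_m}^{4\alpha_m}\bar Q(u)\,du\ge\frac1{24G}\int_\epsilon^{1/G}\bar Q(u)\,du,\tag{3}$$

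where we note that $2\alpha_G\le\epsilon$ and $1/G\le4\alpha_1\le1$. By (1), (2) and (3), we have $V\le(4+2268\,G)\,Z_{MIP}\le2270\,G\,Z_{MIP}$. $\square$

## 4 THE LOGIT MODEL

Under the logit model, we can write down frequencies that preserve a constant fraction of the sales of every itinerary. This allows us to use coarser scales in Lemma 3.

**Proposition 3** *For the logit model, we have $V\le160\,g\,Z_{MIP}$, where $g$ is the smallest integer with $g^g\ge\ln L$. In particular, $g=O(\ln\ln L/\ln\ln\ln L)$.*

**Proof:** Let $x$ be the marginals of the sales of an optimal policy, and let $\beta_j=P_j(\{j\})$, so that $x_{jt}\le\beta_j$. Set $\hat q_{jt}=x_{jt}/(2\beta_j)$. For distinct $j,k\in\mathcal J_l$, the probability that a list contains $j$ with $k$ before it is

$$\lambda_l\,\frac{v_k}{v_l^0+v_j+v_k}\cdot\frac{v_j}{v_l^0+v_j}\le\frac{\beta_j\beta_k}{\lambda_l}.$$

Since $\sum_{k\in\mathcal J_l}x_{kt}\le\lambda_l$, we obtain $p_j(\hat q_t)\ge\beta_j-\sum_{k\in\mathcal J_l}\hat q_{kt}\beta_j\beta_k/\lambda_l\ge\beta_j/2$.

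We use Lemma 3 with $G=g$, $K_s=g^{s-1}$ and $\epsilon=g^{-g}$. If $\beta_j/2\le\epsilon$, then set $q_{jt}=\hat q_{jt}$ and $b_{jt}=\beta_j/(2g)$. Otherwise, $\beta_j/2\in(g^{-s},g^{1-s}]$ for some $s\in\{1,\dots,g\}$, and we set $q_{jt}=\hat q_{jt}K_s\beta_j/2$ and $b_{jt}=g^{-s}$. In both cases, $q_{jt}\le\hat q_{jt}$, so that $b_{jt}\le\beta_j/2\le p_j(q_t)$, and $q_{jt}b_{jt}=x_{jt}/(4g)$. Lemma 3 gives $V/(4g)\le40\,Z_{MIP}$. $\square$

We next show that the gap amounts to only a few fares unless the no purchase weights are very small. The nested offer sets in the proof are due to Topaloglu (2013) and Gallego et al. (2015). El Housni et al. (2024) round randomized logit offer sets for a problem with covering constraints.

**Proposition 4** *For the logit model, letting $r_{\max}=\max_jr_j$, we have*

$$V-Z_{MIP}\le Z_{LP}-Z_{MIP}\le r_{\max}\sum_l\lambda_l\ln\Big(1+\sum_{j\in\mathcal J_l}v_j/v_l^0\Big).$$

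**Proof:** Let $x\in\mathcal Y$ attain $Z_{LP}$. The consideration sets are disjoint, so we can schedule each segment separately. Fix a segment with arrival probability $\lambda$, no purchase weight $v_0$ and itineraries $1,\dots,n$. Let $x_0=\lambda\tau-\sum_{j=1}^nx_j$ and $\eta_j=x_j/v_j$. Every offer set satisfies $P_j(S)/v_j\le(\lambda-\sum_{k=1}^nP_k(S))/v_0$, so we can number the itineraries to have $\eta_0\ge\eta_1\ge\dots\ge\eta_n\ge\eta_{n+1}=0$.

Let $\bar v_k=v_0+\dots+v_k$ and $T_k=\bar v_k(\eta_k-\eta_{k+1})/\lambda$, which gives $\sum_{k=0}^nT_k=\tau$. In continuous time, offer $\{1,\dots,k\}$ on a right closed interval of length $T_k$, in the order $k=n,\dots,0$. The total demand for itinerary $j$ is $\sum_{k\ge j}T_k\lambda v_j/\bar v_k=x_j$.

At time period $t$, we offer the set that is in force at instant $t$. Suppose that itinerary $j$ is offered on $(0,t_j]$ in continuous time. Since the sets shrink over time, its demand at each time period $t\le t_j$ is at least its demand over $(t-1,t]$. The remaining interval $(\lfloor t_j\rfloor,t_j]$ carries a demand of at most $\lambda v_j/\bar v_j$. Accepting the smaller of $x_j$ and the scheduled demand is feasible, and the revenue lost in this segment is at most $r_{\max}\lambda\sum_{j=1}^nv_j/\bar v_j\le r_{\max}\lambda\ln(\bar v_n/v_0)$. $\square$

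In the test problems of Kunnumkal and Topaloglu (2011) with parallel flights, the no purchase weight is half of the total weight of the itineraries. For these problems, the proof converts a solution of the linear program into a solution of the mixed integer program and loses at most $r_{\max}\ln3<1.1\,r_{\max}$.

## 5 WORST CASE NETWORKS

In this section, we show that the rates in Propositions 1, 2 and 3 cannot be improved. The *worst case* of a ratio means its supremum over the instances with $V>0$ and at most $L$ legs in each itinerary.

All of our examples have $c_i=1$ and $a_{ij}\in\{0,1\}$, and we identify a leg with the set of itineraries that use it. Besides the legs that we specify, each itinerary has one private leg. If the itineraries should be paths in a flight network, then we can order the legs and join the consecutive legs of each itinerary by further private legs, which at most doubles $L$. Each example has a size parameter $n\ge2$. For a given $L$, we use the largest $n$ that fits.

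In all but one example, the itineraries are the nodes of a rooted tree other than the root. Each leg is an *antichain*, which is a set in which no node is a proper ancestor of another. The *descending policy* starts at the root, offers the children of its current node and moves to the child that it sells. It is feasible, since a node shares no leg with its ancestors.

Given a set $\mathcal P$ of internal nodes, we call a child of a node in $\mathcal P$ *exceptional* if the subtree rooted at this child contains a node of $\mathcal P$. The other children of the nodes in $\mathcal P$ are *ordinary*. The next lemma provides a small collection of legs that traps the ordinary children of every small set $\mathcal P$.

**Lemma 5** *Consider a complete tree of height $h\ge1$ in which every internal node has $k\ge2$ children. A set $\mathcal P$ has at most $|\mathcal P|$ exceptional children. Furthermore, for each integer $u\ge1$, there are $N$ antichains, with $\ln N=O(u\ln(h+k))$, such that whenever $|\mathcal P|\le u$, one of them contains all ordinary children of $\mathcal P$.*

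**Proof:** Map each exceptional child to a shallowest node of $\mathcal P$ in its subtree. If two children have the same image, then one is a proper ancestor of the other. In this case, the parent of the deeper child is a node of $\mathcal P$ that lies in the subtree of the shallower child and above the image, which is a contradiction. This proves the first claim.

Let $\delta=1/(h+k)$. Flag each node red with probability $\delta$ and blue with probability $\delta$, all independently. A node is marked if its parent is red and the node itself is not blue. The marked nodes without a marked proper ancestor form an antichain.

Fix $\mathcal P$ with $|\mathcal P|\le u$. Its nodes, their ancestors and their children number at most $u/\delta$. Consider the event that, among these nodes, the red ones are exactly those in $\mathcal P$ and the blue ones are exactly the exceptional children. This event has probability at least $\delta^{2u}(1-\delta)^{2u/\delta}\ge(\delta/4)^{2u}$. On this event, every ordinary child is marked. None of its proper ancestors is marked, because such an ancestor with a red parent is exceptional and therefore blue. Thus, the antichain contains all ordinary children.

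There are at most $k^{(h+1)u}$ choices of $\mathcal P$. By a union bound, any number $N>(4/\delta)^{2u}(h+1)u\ln k$ of independent antichains serve all of them with positive probability. $\square$

**Lemma 6** *For substitutable models, the worst case of $V/Z_{MIP}$ is $\Omega(\ln L/\ln\ln L)$.*

**Proof:** Use the tree and legs of Lemma 5 with $h=u=\tau=n$ and $k=n^2$, so that $\ln L=O(n\ln n)$. All fares are one. Fix an order on the internal nodes. Given $S\ne\emptyset$, find the first node that has a child in $S$. Each of its children in $S$ is chosen with probability $1/k$, and no other itinerary is chosen. If $P_j(S)>0$, then removing an itinerary other than $j$ does not change this first node, so the model is substitutable.

The descending policy earns $n$. Under any schedule, all demand goes to the children of a set $\mathcal P$ of at most $n$ nodes, and each itinerary has a total demand of at most $\tau/k=1/n$. The ordinary children share a leg and earn at most one. The exceptional children also earn at most one in total. Hence, $Z_{MIP}\le2$. $\square$

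By Proposition 2, no random utility model can prevent the mixing of offer sets so completely. In the next example, mixing instead causes the customers to buy down, so that only a few of $n$ fare classes benefit from it.

**Lemma 7** *For random utility models, the worst case of $V/Z_{MIP}$ is $\Omega(\ln\ln L)$.*

**Proof:** Let $\tau=2^n$ and $B=n\tau^2$. Use the tree and legs of Lemma 5 with $h=\tau$, $k=nB$ and $u=n\tau$, so that $\ln L=O(n^22^n)$. Each internal node has one child for each combination of a class $f\in\{1,\dots,n\}$ and a color in $\{1,\dots,B\}$. The fare in class $f$ is $2^f$.

A customer has class $f$ with probability $2^{-f}$ and has the empty list with the remaining probability. Independently, the customer has a uniform color and a uniformly random subset $H$ of the internal nodes. The list of a customer of class $f$ begins with the itineraries of class below $f$ whose parents are in $H$, in increasing order of class. It continues with the itineraries of class $f$ that have the customer's color. Ties are broken in a fixed order. A purchase from the first part of the list is a *buy down*, and a purchase from the second part is *regular*.

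The current node of the descending policy is outside $H$ with probability $1/2$, in which case the customer makes a regular purchase. Thus, $V\ge\tau\sum_f2^{-f}2^f/2=n\tau/2$.

Consider any offer set. Let $\nu_f$ be the number of nodes with an offered child of class below $f$, so that $0=\nu_1\le\dots\le\nu_{n+1}$. A buy down to class $f$ needs a customer of class above $f$, which has probability at most $2^{-f}$. It also needs $H$ to avoid the $\nu_f$ nodes counted for $f$ but not all $\nu_{f+1}$ nodes counted for $f+1$. Therefore, buy downs have an expected revenue of at most

$$\sum_{f=1}^n2^f\,2^{-f}\,(2^{-\nu_f}-2^{-\nu_{f+1}})\le1.$$

Regular purchases in class $f$ have an expected revenue of at most $2^{-\nu_f}$. Let $f^*$ be the largest class with $\nu_{f^*}\le n$. Regular purchases in classes $f\ge f^*$ bring at most $1+n2^{-n}\le2$. The offered itineraries in classes below $f^*$ are children of at most $n$ nodes, and the regular purchases of each such itinerary bring at most $1/B$.

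For any schedule, let $\mathcal P$ collect these nodes over all time periods, so that $|\mathcal P|\le n\tau$. The ordinary children of $\mathcal P$ share a leg and earn at most $2^n=\tau$. Accepting the entire demand for all other itineraries earns at most $3\tau+n\tau\cdot\tau/B$, where the last term accounts for the exceptional children. Hence, $Z_{MIP}\le4\tau+1\le5\tau$ and $V/Z_{MIP}\ge n/10$. $\square$

The remaining examples are for the logit model. A segment whose customers all have the list $(j_1,\dots,j_m)$ is the limit of a logit segment with $v^0=1$ and $v_{j_s}=M^{m+1-s}$ as $M\to\infty$. Both $V$ and $Z_{MIP}$ are maxima of finitely many continuous functions of the choice probabilities, so we may use such segments in lower bounds.

**Lemma 8** *For the logit model, the worst case of $V/Z_{MIP}$ is $\Omega(\ln\ln L/\ln\ln\ln L)$.*

**Proof:** Let $\tau=n^2$, and let all fares be one. The tree has height $n$. A node at depth $s-1$ has $k_s=n^{4(n-s)}$ children, with colors $1,\dots,k_s$. The legs are all antichains with at most $n^{4n}$ nodes. The tree has $n^{O(n^2)}$ nodes, so $\ln\ln L=O(n\ln n)$. For each depth $s$ and color, there is a segment with arrival probability $1/(nk_s)$, whose single list consists of the nodes with that depth and color. The consideration sets are disjoint.

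Until it makes $n$ sales, the descending policy sells with probability $1/n$ at each time period. Splitting the horizon into $n$ blocks of $n$ time periods gives $V\ge n(1-(1-1/n)^n)\ge n/2$.

Fix a schedule, and let $\mathcal N$ be the set of itineraries with positive demand. Each segment demands at most one itinerary at each time period. Thus, $\mathcal N$ has at most $\tau k_s$ nodes at depth $s$, each with a total demand of at most $n/k_s$, and $|\mathcal N|\le2\tau k_1\le n^{4n}$. The nodes of $\mathcal N$ without a proper descendant in $\mathcal N$ share a leg and earn at most one. At depth $s$, the other nodes of $\mathcal N$ number at most $\tau\sum_{s'>s}k_{s'}\le2k_s/n^2$, so their total demand is at most $2/n$. Adding over the depths gives $Z_{MIP}\le3$. $\square$

**Lemma 9** *For the logit model with one segment, the worst cases of $Z_{LP}/Z_{MIP}$ and $V/Z_{RLP}$ are $\Omega(\ln L/\ln\ln L)$.*

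**Proof:** In both examples, $\tau=n$, all fares are one and a customer arrives at every time period.

For the first ratio, take $n^2$ itineraries and one leg for each set of $n$ itineraries, so that $\ln L=O(n\ln n)$. Let the logit weights approach a single list that contains all itineraries. Offering each singleton with frequency $1/n^2$ is feasible to the linear program, and its revenue approaches $n$. In the limit, any schedule generates demand for at most $n$ itineraries, which share a leg. Hence, the limit of $Z_{MIP}$ is at most one.

For the second ratio, use Lemma 5 with $h=u=n$ and $k=n^4$, so that again $\ln L=O(n\ln n)$. Let $v^0=1$ and $v_j=1/k$. The descending policy earns $n/2$. Under any schedule, a given itinerary is requested at a given time period with probability at most $1/k$. By independence, the request at one time period equals, or is an ancestor of, the request at another with probability at most $n/k$. Thus, with probability at least $1-1/n$, this happens for no pair of time periods. In that case, all requests are ordinary children of the set of their parents, so they share a leg. Therefore, $Z_{RLP}\le1+n\cdot(1/n)=2$. $\square$

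Combining Propositions 1-3 with Lemmas 6-9, we obtain our main result.

**Theorem 1** *As $L\to\infty$, the worst case ratios are as follows.*

| Choice model | $V/Z_{MIP}$ | $Z_{LP}/Z_{MIP}$ and $V/Z_{RLP}$ |
|---|---|---|
| Substitutable | $\Theta(\ln L/\ln\ln L)$ | $\Theta(\ln L/\ln\ln L)$ |
| Random utility | $\Theta(\ln\ln L)$ | $\Theta(\ln L/\ln\ln L)$ |
| Logit with disjoint consideration sets | $\Theta(\ln\ln L/\ln\ln\ln L)$ | $\Theta(\ln L/\ln\ln L)$ |

## 6 CONCLUSIONS

We determined, up to constant factors, how much the mixed integer program of Kunnumkal and Topaloglu (2011) can underestimate the optimal total expected revenue. The factor is unbounded even for the logit model, but it grows only doubly logarithmically with the number of legs in an itinerary when the customers maximize random utilities. This guarantee is lost if we weaken the choice model to substitutability, compare with the linear program, or replace the expected demand with sampled demand. Our doubly logarithmic bounds use sample paths of an optimal policy, so they establish the existence of a good schedule without providing an efficient way to compute it. Finding such a method, and finding the exact worst case ratio for networks with $L=2$, are natural next questions.
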